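# The Sample Complexity of Balanced and Unbalanced CO-Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

CO-optimal transport (COOT) and its unbalanced version (UCOOT) compare two tables by aligning their samples and features together. We determine how well their values can be estimated from $n$ random rows and $d$ random columns. With entropic regularization, the plug-in value converges at the optimal rate $n^{-1/2}+d^{-1/2}$ for all bounded measurable interactions, with no assumption on dimension, rank or smoothness. Without regularization, no uniform rate exists. However, it suffices that one of the two populations has low complexity, and the resulting rate is minimax optimal up to logarithms. The upper bounds also hold for balanced and unbalanced Gromov-Wasserstein problems with arbitrary bounded symmetric kernels. The same argument shows that $O(\eta^{-2})$ random variables determine the value of a dense constraint satisfaction problem, such as MAX-CUT, to within $\eta$. This is optimal and improves the classical bound $O(\eta^{-4})$.

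## Introduction

Optimal transport (OT) is now widely used to compare datasets that live in different spaces. The Gromov-Wasserstein (GW) distance (Mémoli 2011) compares their similarity matrices. COOT (Redko et al. 2020; Chowdhury et al. 2021) works on the raw tables and learns one plan for the samples and another for the features. Both have unbalanced versions, UGW (Séjourné et al. 2021) and UCOOT (Tran et al. 2023), in which the marginals are only penalized.

A table is usually a fragment of a larger one: some cells measured on some genes, or some images passed through some neurons. How close is the value computed on the fragments to the population value? Tran et al. (2023) end their paper by asking for sample complexity and stability results of this kind. There are two obstacles. The objective is not convex, so the duality used for classical OT does not apply. Moreover, a row is a point in an infinite-dimensional space whose coordinates are themselves sampled.

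**Related work.** Classical entropic OT can be estimated at the parametric rate (Genevay et al. 2019; Mena and Niles-Weed 2019; Rigollet and Stromme 2025). Andrade et al. (2026) study the unbalanced case. Rates for classical OT adapt to the simpler of the two measures (Hundrieser et al. 2024; Groppe and Hundrieser 2024; Stromme 2023).

For quadratic GW between Euclidean spaces, Zhang et al. (2024) obtained sharp rates by reducing to a finite-dimensional family of OT problems; see also Kato and Wang (2026). Related reductions exist for costs with a Hilbertian lift (Houry et al. 2026) and for finitely supported measures (Rioux et al. 2026). General interactions have neither structure.

Arbitrary bounded kernels are the subject of graph limit theory (Borgs et al. 2008) and property testing (Goldreich et al. 1998). For dense constraint satisfaction, the best sample bound known to us is $O(\eta^{-4})$, which corresponds to the rate $n^{-1/4}$ (Alon et al. 2003; Rudelson and Vershynin 2007; Mathieu and Schudy 2008). Jain et al. (2018) give polynomial bounds for free energies.

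| Problem | Assumption | Rate, with $m=\min(n,d)$ |
|---|---|---|
| Entropic COOT, UCOOT, GW, UGW | bounded interactions | $m^{-1/2}$ (Thm. 1) |
| Unregularized COOT, UCOOT | bounded interactions | no uniform rate (Prop. 2) |
| Unregularized COOT, UCOOT, GW, UGW | one space has dimension $D$ | $m^{-1/\max(D,2)}$ up to logs (Thm. 2) |
| Dense constraint satisfaction | fixed arity and alphabet | $n^{-1/2}$ (Thm. 3) |

*Table 1: Sampling rates established in this paper.*

**Contributions.** We prove the rates of Table 1, together with lower bounds for COOT and UCOOT. The main tool is a stability inequality that bounds the change in the global optimum by the dual potentials of linearized problems. These potentials form a small class even when the interactions are arbitrary.

**Notations.** We write $\pi_{\#1},\pi_{\#2}$ for the marginals of $\pi$, and $\mu(f)=\int f\,d\mu$. The penalty $\infty\cdot\mathrm{KL}$ means an equality constraint, and $0\cdot\mathrm{KL}=0$. Unless stated otherwise, $c,C>0$ depend only on the parameters $p$ and $\lambda$ below.

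## Empirical CO-Optimal Transport

**Definition 1 (Sample-feature space).** A sample-feature space $\mathbb X=((\mathcal X^s,\mu^s),(\mathcal X^f,\mu^f),\xi)$ consists of two standard Borel probability spaces and a measurable interaction $\xi:\mathcal X^s\times\mathcal X^f\to[0,1]$.

Other bounded interactions reduce to this case by rescaling. Fix two such spaces $\mathbb X_1,\mathbb X_2$, and parameters $p\ge1$, $\lambda_1,\lambda_2\in(0,\infty]$ and $\varepsilon\ge0$. Put
$$\lambda=\min(\lambda_1,\lambda_2),\qquad \kappa=e^{1/(\lambda+\varepsilon)}.$$
For $a\in\{s,f\}$ and a probability measure $\pi$ on $\mathcal X_1^a\times\mathcal X_2^a$, let
$$R^a(\pi)=\lambda_1\mathrm{KL}(\pi_{\#1}|\mu_1^a)+\lambda_2\mathrm{KL}(\pi_{\#2}|\mu_2^a)+\varepsilon\,\mathrm{KL}(\pi|\mu_1^a\otimes\mu_2^a).$$

**Definition 2 (Normalized value).** Taking the infimum over probability plans, set
$$V=\inf_{\pi^s,\pi^f}\iint|\xi_1(x,u)-\xi_2(y,v)|^p\,d\pi^s(x,y)\,d\pi^f(u,v)+R^s(\pi^s)+R^f(\pi^f).$$
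In the *tied case*, the sample and feature spaces of each $\mathbb X_k$ coincide, each $\xi_k$ is symmetric, and we impose $\pi^s=\pi^f$.

Product plans show that $V\in[0,1]$. When $\lambda_1=\lambda_2=\infty$, $V$ is the COOT cost, or the GW cost in the tied case. The unbalanced problems allow plans of any common mass and apply the three divergences to $\pi^s\otimes\pi^f$ and its marginals. They also reduce to $V$.

**Proposition 1.** *If $\Lambda=\lambda_1+\lambda_2+\varepsilon<\infty$, then UCOOT, or UGW in the tied case, equals $\Lambda(1-e^{-V/\Lambda})$.*

*Proof.* Take probability plans with objective $F$ and multiply each by $\sqrt m$. The unbalanced objective becomes $mF+\Lambda(m\log m-m+1)$. Its minimum over $m$ is $\Lambda(1-e^{-F/\Lambda})$. ∎

This function of $V$ is bi-Lipschitz on $[0,1]$, so all our bounds transfer to UCOOT and UGW.

**Definition 3 (Plug-in value).** For $k=1,2$, independently draw $n_k$ samples $x_i\sim\mu_k^s$ and $d_k$ features $u_j\sim\mu_k^f$, and observe the table $(\xi_k(x_i,u_j))_{ij}$. Let $\widehat V$ be the value between the two tables, with uniform weights. In the tied case, the same draws index rows and columns, and all terms in $d_k$ below are omitted.

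## Sample complexity of COOT and UCOOT

Boundedness alone is not enough when there is no regularization.

**Proposition 2 (Unregularized COOT cannot be estimated uniformly).** *In the untied case, suppose that $\varepsilon=0$, or that $\varepsilon\le c$ and $16n_1n_2\le e^{1/(8\varepsilon)}$. Then every estimator of $V$ has worst-case expected error at least $c$, for all $d_1,d_2$.*

Our main result is that any fixed $\varepsilon>0$ restores the parametric rate.

**Theorem 1 (Parametric rate for arbitrary interactions).** *If $\varepsilon>0$, then in both the tied and untied cases,*
$$\mathbb E|\widehat V-V|\le96(1+p)\,\kappa^2e^{1/\varepsilon}\sum_{k=1}^2\Big(\frac1{\sqrt{n_k}}+\frac1{\sqrt{d_k}}\Big).$$

By Proposition 2, a constant exponential in $1/\varepsilon$ is unavoidable at this level of generality.

The theorem also gives information about the alignments. Suppose the samples carry labels from a finite set, and let $\mathrm{acc}(\pi^s)$ be the mass that $\pi^s$ puts on pairs with equal labels. Let $I_t$ be the smallest closed interval containing the accuracies of all population plans that are optimal up to $t$.

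**Corollary 1.** *For $\varepsilon>0$, $t\in(0,1]$ and any optimal empirical plan $\widehat\pi^s$,*
$$\mathbb E\,\mathrm{dist}(\mathrm{acc}(\widehat\pi^s),I_t)\le\frac{C'}t\sum_k\big(n_k^{-1/2}+d_k^{-1/2}\big),$$
*where $C'$ depends only on $p,\lambda,\varepsilon$ and the number of labels.*

To treat small or zero $\varepsilon$, we measure the complexity of a single space.

**Definition 4 (Row and column complexity).** Let $N_k^s(\gamma)$ be the least number, possibly infinite, with the following property. For every finitely supported probability measure $\alpha$ on $\mathcal X_k^f$, the set $\mathcal X_k^s$ splits into at most that many cells of diameter at most $\gamma$ for
$$d_\alpha(x,x')=\int|\xi_k(x,u)-\xi_k(x',u)|\,d\alpha(u).$$
Define $N_k^f$ by exchanging samples and features. For such a function $N$, set
$$\delta_n(N)=\inf\{\delta\in(0,1]:\ \gamma^2N(\gamma)\le n\delta^2\text{ for all }\gamma\in[\delta,1]\},$$
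$$\rho_n(N)=\log^4(en)\,\min\Big\{\delta_n(N),\sqrt{N(\varepsilon)/n}\Big\}.$$
The second entry of the minimum is omitted if $\varepsilon=0$.

**Theorem 2 (One simple space is enough).** *For every $\varepsilon\ge0$ and all $i,j\in\{1,2\}$, in both the tied and untied cases,*
$$\mathbb E|\widehat V-V|\le C\sum_{k=1}^2\big(\rho_{n_k}(N_i^s)+\rho_{d_k}(N_j^f)\big).$$

The space with simpler rows thus controls the row sampling error of both tables. The space with simpler columns, which may be the other one, controls the column sampling error.

If $N(\gamma)\le(K/\gamma)^D$ for $\gamma\le1$, then $\delta_n(N)\le Kn^{-1/\max(D,2)}$, and the entropic bound becomes polynomial in $1/\varepsilon$. This covers Lipschitz interactions on metric spaces with covering exponent $D$. It also covers binary tables of VC dimension $D$ (Haussler 1995). If one space has only $K$ distinct rows, as in co-clustering, then $\delta_n\le\sqrt{K/n}$.

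**Proposition 3 (The rates are sharp).** *Consider untied pairs with $N_2^s(\gamma),N_2^f(\gamma)\le\gamma^{-D}$ for $\gamma\le1$. Every estimator has worst-case expected error at least $c\,n_1^{-1/2}$. If $\varepsilon=0$ and $n_1$ is large, this error is also at least $c_D(n_1\log n_1)^{-1/D}$. The same bounds hold with $d_1$ in place of $n_1$.*

The proofs are in the Appendix. The upper bounds have three steps.

1. We move from one marginal to another along a segment, and assign each new piece of mass optimally for the current linearized cost. The total change in value is bounded using the dual potentials of these linear problems. This resembles the greedy process of Mathieu and Schudy (2008), but we run it on measures, where it adds no sampling noise.
2. A linearized cost is an average over features, with weights of bounded density. Such averages have Rademacher complexity $O(n^{-1/2})$ for any interaction. Rudelson and Vershynin (2007) use a related estimate for the cut norm.
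3. In the tied case, the class of potentials depends on the sample. We enlarge it to a class that is symmetric in the sample and an independent copy, a device familiar from learning theory (Foster et al. 2019).

## Numerical aspects

By Theorem 1, for fixed parameters with $\varepsilon>0$, random subtables with $O(\eta^{-2})$ rows and columns determine $V$ to within $\eta$, however large the original tables are. This concerns the global optimum, which block-coordinate descent need not find.

The proof applies to other dense optimization problems. Let $X$ be a finite set of variables with values in $[q]=\{1,\dots,q\}$, and let $\Psi:(X\times[q])^r\to[0,1]$ be a payoff. For a list $\mathbf x=(x_1,\dots,x_n)$ of variables, define
$$\mathrm{opt}(\mathbf x)=\max_{a\in[q]^n}\frac1{n^r}\sum_{i_1,\dots,i_r}\Psi\big((x_{i_1},a_{i_1}),\dots,(x_{i_r},a_{i_r})\big).$$
Write $\mathrm{opt}(X)$ for the value on the list of all variables. MAX-CUT is an instance with $r=q=2$.

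**Theorem 3 (Optimal subsampling of dense constraint satisfaction).** *If $\mathbf x$ consists of $n\le|X|$ independent uniform draws from $X$, then*
$$\mathbb E|\mathrm{opt}(\mathbf x)-\mathrm{opt}(X)|\le C_{r,q}\,n^{-1/2}.$$

The exponent is optimal, since estimating the fraction of marked variables is a special case.

## Discussion and conclusion

Entropic transport across spaces needs no geometry to be estimated at the parametric rate, and its unregularized version needs structure on only one side. Several questions remain. Our results concern bounded interactions, and they control values and label statistics rather than entire plans. Theorem 2 has logarithmic losses. It also makes no use of smoothness, so it does not recover the faster rates for quadratic Euclidean GW. Limit distributions for $\widehat V$ would be a natural next step.

## References

- Alon, Ben-David, Cesa-Bianchi, Haussler (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*.
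- Alon, Fernandez de la Vega, Kannan, Karpinski (2003). Random sampling and approximation of MAX-CSPs. *JCSS*.
- Andrade, Peyré, Poon (2026). Sample complexity of unbalanced entropic OT. arXiv:2606.24987.
- Borgs, Chayes, Lovász, Sós, Vesztergombi (2008). Convergent sequences of dense graphs I. *Adv. Math.*
- Chowdhury, Needham, Semrad, Wang, Zhou (2021). Hypergraph co-optimal transport. Preprint.
- Foster, Greenberg, Kale, Luo, Mohri, Sridharan (2019). Hypothesis set stability and generalization. *NeurIPS*.
- Foster, Rakhlin (2019). $\ell_\infty$ vector contraction for Rademacher complexity. Preprint.
- Genevay, Chizat, Bach, Cuturi, Peyré (2019). Sample complexity of Sinkhorn divergences. *AISTATS*.
- Goldreich, Goldwasser, Ron (1998). Property testing and its connection to learning and approximation. *J. ACM*.
- Groppe, Hundrieser (2024). Lower complexity adaptation for empirical entropic optimal transport. *JMLR*.
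- Haussler (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded VC dimension. *JCTA*.
- Houry, Feydy, Vialard (2026). Gromov-Wasserstein at scale, beyond squared norms. arXiv:2602.06658.
- Hundrieser, Staudt, Munk (2024). Empirical optimal transport between different measures adapts to lower complexity. *Ann. IHP*.
- Jain, Koehler, Mossel (2018). The vertex sample complexity of free energy is polynomial. *COLT*.
- Kato, Wang (2026). Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713.
- Ledoux, Talagrand (1991). *Probability in Banach Spaces*. Springer.
- Mathieu, Schudy (2008). Yet another algorithm for dense max cut: go greedy. *SODA*.
- Mémoli (2011). Gromov-Wasserstein distances and the metric approach to object matching. *FoCM*.
- Mena, Niles-Weed (2019). Statistical bounds for entropic optimal transport. *NeurIPS*.
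- Niles-Weed, Rigollet (2022). Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*.
- Redko, Vayer, Flamary, Courty (2020). CO-optimal transport. *NeurIPS*.
- Rigollet, Stromme (2025). On the sample complexity of entropic optimal transport. *Ann. Statist.*
- Rioux, Marks, Passeggeri, Goldfeld (2026). Discrete Gromov-Wasserstein duality. arXiv:2609.03094.
- Rudelson, Vershynin (2007). Sampling from large matrices. *J. ACM*.
- Séjourné, Vialard, Peyré (2021). The unbalanced Gromov Wasserstein distance. *NeurIPS*.
- Srebro, Sridharan, Tewari (2010). Smoothness, low noise and fast rates. *NeurIPS*.
- Stromme (2023). Minimum intrinsic dimension scaling for entropic optimal transport. Preprint.
- Tran, Janati, Courty, Flamary, Redko, Demetci, Singh (2023). Unbalanced CO-optimal transport. *AAAI*.
- Valiant, Valiant (2011). Estimating the unseen. *STOC*.
- Zhang, Goldfeld, Mroueh, Sriperumbudur (2024). Gromov-Wasserstein distances: entropic regularization, duality and sample complexity. *Ann. Statist.*

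# Appendix

## Additional concepts and notations

Write $L=\log(en)$ and $\gamma_j=2^{-j}$. With independent uniform signs $\sigma_i$, define
$$\mathrm{Rad}_m(\mathcal G)=\sup_{x_1,\dots,x_m}\mathbb E\sup_{g\in\mathcal G}\Big|\frac1m\sum_i\sigma_ig(x_i)\Big|.$$
This is unchanged by taking convex hulls. Nets of function classes are taken in the supremum norm on $n$ arbitrary points. We use three standard facts.

**(F1) Contraction** (Ledoux and Talagrand 1991). If $\phi$ is $b$-Lipschitz and $\phi(0)=0$, then $\mathrm{Rad}_m(\phi\circ\mathcal G)\le2b\,\mathrm{Rad}_m(\mathcal G)$.

**(F2) Dudley's chaining bound.** Let $\mathcal G$ be $[0,1]$-valued, $\delta\in[n^{-1/2},1]$ and $\theta\ge n^{-1/2}$. Suppose that for every $\gamma_j\ge\delta$, it has a $C\gamma_j$-net of log-size at most $n\theta^2/\gamma_j^2$. Then $\mathrm{Rad}_n(\mathcal G)\le C(\delta+L\theta)$.

**(F3) Nets from Rademacher bounds.** If $\mathrm{Rad}_m(\mathcal G)\le b/\sqrt m$ for every $m$, then for $\gamma\le b$ there is a $\gamma$-net of log-size at most $C(b/\gamma)^2\log^2(2nb/\gamma)$.

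Indeed, taking $m=1$ shows that the class is bounded by $b$. Shattering $m$ points with margin $\gamma/4$ forces $\mathrm{Rad}_m\ge\gamma/4$, so the fat-shattering dimension at that margin is $v\le16b^2/\gamma^2$. The covering bound of Alon et al. (1997) gives log-size at most $C(v+1)\log^2(2nb/\gamma)$. This route is taken from Srebro et al. (2010) and Foster and Rakhlin (2019).

**Soft minima.** On a finite set, let $M_\tau(f;\mu)=-\tau\log\mu(e^{-f/\tau})$, with $M_\infty(f;\mu)=\mu(f)$ and $M_0(f;\mu)=\min_{\mathrm{supp}\,\mu}f$. For vectors $z,w$, put
$$S_w(z)=-\varepsilon\log\sum_ye^{-(z_y+w_y)/\varepsilon},$$
read as $\min_y(z_y+w_y)$ when $\varepsilon=0$. We always normalize $w$ by $S_w(0)=0$, so that $w\ge0$. The map $S_w$ is 1-Lipschitz for the supremum norm and lies between $\min z$ and $\max z$. If the indices are split into cells, $S_w$ is a normalized soft minimum of normalized soft minima over the cells.

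**Lemma 1.**

*(a) Let $\varepsilon>0$, and let $\mathcal G$ take values in an interval of length $b$ containing $0$. The class of all functions $S_w(g_1,\dots,g_K)$, with $K\ge1$ and $g_y\in\mathcal G$, has $\mathrm{Rad}_m$ at most $4e^{b/\varepsilon}\mathrm{Rad}_m(\mathcal G)$.*

*(b) Let $\varepsilon\le1$, $K\le n$ and $\gamma\in[1/n,1]$. The maps $S_w$ on $[0,1]^K$ have a uniform $2\gamma$-net of log-size at most $CKL$.*

*Proof.* (a) Let $\chi(t)=\varepsilon(1-e^{-t/\varepsilon})$. Then $\chi\circ S_w(g_1,\dots,g_K)$ is a convex combination of the $\chi\circ g_y$. On the relevant intervals, the Lipschitz constants of $\chi$ and $\chi^{-1}$ have product $e^{b/\varepsilon}$. Apply (F1) twice.

(b) Truncate each $w_y$ at $B=1+\log(K/\gamma)$. For $\varepsilon=0$ this changes nothing. For $\varepsilon>0$, the sum defining $S_w$ is at least $e^{-1/\varepsilon}$ and increases by at most $Ke^{-B/\varepsilon}\le\gamma e^{-1/\varepsilon}$. Hence $S_w$ changes by at most $\gamma$. Now round the weights to a grid of mesh $\gamma$. ∎

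## Proofs of the upper bounds

### Stability of the global optimum

**Lemma 2.** *Let $Z$ be a compact convex subset of a Euclidean space, and let $\Phi$ be a polynomial. Let $R:Z\times[0,1]\to[0,\infty]$ be jointly convex and lower semicontinuous, with each $R(\cdot,t)$ finite somewhere. Let $z_t$ attain $v(t)=\min_z\{\Phi(z)+R(z,t)\}$, and set*
$$G_t(t')=\min_z\{\langle\nabla\Phi(z_t),z\rangle+R(z,t')\}.$$
*If $G_t(1)-G_t(t)\le(1-t)A$ for all $t<1$, then $v(1)-v(0)\le A$.*

*Proof.* Fix $h\in(0,1)$, let $z'$ attain $G_t(1)$, and put $t^+=t+h(1-t)$. Test the problem at $t^+$ with $(1-h)z_t+hz'$. By Taylor's formula and joint convexity, there is a constant $B$, depending only on $\Phi$ and $Z$, such that
$$\begin{aligned}v(t^+)&\le v(t)+h\big[G_t(1)-\langle\nabla\Phi(z_t),z_t\rangle-R(z_t,t)\big]+Bh^2\\&\le v(t)+h\,[G_t(1)-G_t(t)]+Bh^2\\&\le v(t)+(t^+-t)A+Bh^2.\end{aligned}$$
Iterate $J=\lceil h^{-3/2}\rceil$ times from $t=0$. We reach $t_J=1-(1-h)^J$, with $v(t_J)\le v(0)+t_JA+BJh^2$. As $h\to0$, we have $t_J\to1$ and $Jh^2\to0$. The claim follows because $v$ is lower semicontinuous, by compactness of $Z$. ∎

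Until further notice, all spaces are finite. We vary the measure $\mu=\mu_1^s$ on $X=\mathcal X_1^s$ and write $V(\mu)$ for the value. In the tied case, $\mu_1^f$ varies with it. The other measures stay fixed. Put $\nu=\mu_2^s$, $Y=\mathrm{supp}\,\nu$ and $\tau=\lambda_1+\varepsilon$. Let
$$\psi(t)=\tau(1-e^{-t/\tau}),$$
with $\psi(t)=t$ if $\tau=\infty$. This function is 1-Lipschitz on $[0,1]$ and vanishes at $0$.

For a cost $c:X\times Y\to[0,1]$, define
$$G(c,\mu)=\min_\pi\{\pi(c)+R^s(\pi)\},\qquad\mathcal F(c)=\{x\mapsto S_w(c(x,\cdot)):\ w\text{ normalized}\}.$$

**Lemma 3 (The linear problem).** *Every minimizer satisfies $\pi_{\#1}\le\kappa\mu$ and $\pi_{\#2}\le\kappa\nu$. Moreover,*
$$G(c,\mu')-G(c,\mu)\le\kappa\sup_{f\in\mathcal F(c)}|(\mu'-\mu)(\psi\circ f)|.$$

*Proof.* We use the identity $\lambda_2\mathrm{KL}(\pi_{\#2}|\nu)=\sup_g\{M_{\lambda_2}(g;\nu)-\pi_{\#2}(g)\}$ and the chain rule
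$$\mathrm{KL}(\pi|\mu\otimes\nu)=\mathrm{KL}(\pi_{\#1}|\mu)+\int\mathrm{KL}(\pi(\cdot|x)|\nu)\,d\pi_{\#1}(x).$$
Exchange the minimum and supremum by the minimax theorem. Minimizing first over $\pi(\cdot|x)$ and then over $\pi_{\#1}$ gives
$$G(c,\mu)=\sup_g\{M_\tau(f_g;\mu)+M_{\lambda_2}(g;\nu)\},\qquad f_g(x)=M_\varepsilon(c(x,\cdot)-g;\nu).\tag{1}$$
Adding a constant to $g$ does not change the objective, so we may assume $M_\varepsilon(-g;\nu)=0$. Then $f_g\in\mathcal F(c)$, and in particular $0\le f_g\le1$.

If $\tau=\infty$, both the comparison and the bound on $\pi_{\#1}$ are immediate. Otherwise, $\log t\le t-1$ gives
$$M_\tau(f_g;\mu')-M_\tau(f_g;\mu)\le\frac{(\mu'-\mu)(\psi\circ f_g)}{\mu'(e^{-f_g/\tau})}.$$
The denominator is at least $1/\kappa$, which proves the comparison.

Let $\mu_g$ be the probability measure proportional to $e^{-f_g/\tau}\mu$. It satisfies $\mu_g\le\kappa\mu$. The primal objective at $\pi$ exceeds the objective of (1) at $g$ by at least $\tau\mathrm{KL}(\pi_{\#1}|\mu_g)$. For optimal $\pi$, it follows that $\mu_g\to\pi_{\#1}$ along a maximizing sequence. Hence $\pi_{\#1}\le\kappa\mu$. The second marginal is handled symmetrically. ∎

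A feature plan $\pi$ defines the linearized cost
$$c_\pi(x,y)=\int|\xi_1(x,u)-\xi_2(y,v)|^p\,d\pi(u,v).$$
For a finite measure $\beta$ on $\mathcal X_1^f$, let $\Pi_\beta$ be the set of probability plans with $\pi_{\#1}\le\kappa\beta$ and $\pi_{\#2}\le\kappa\mu_2^f$. Put
$$\mathcal F_\beta=\bigcup_{\pi\in\Pi_\beta}\mathcal F(c_\pi).$$
This class increases with $\beta$.

**Proposition 4 (Stability).** *Let $\beta=\mu_1^f$ in the untied case and $\beta=\mu+\mu'$ in the tied case. Then*
$$|V(\mu')-V(\mu)|\le2\kappa\sup_{f\in\mathcal F_\beta}|(\mu'-\mu)(\psi\circ f)|.$$

*Proof.* Apply Lemma 2 along $\mu_t=(1-t)\mu+t\mu'$, with $\Phi$ the transport cost. The penalties are jointly convex and lower semicontinuous in the plans and $t$, since the reference measures are affine in $t$.

Because the penalty is convex, a minimizer at time $t$ also minimizes its linearized problem. Lemma 3, applied to the features, shows that its feature plan $\pi_t$ belongs to $\Pi_\beta$.

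In the untied case, the linearized problem separates, and only its sample part $G(c_{\pi_t},\cdot)$ depends on the varying measure. In the tied case, the gradient is $2c_{\pi_t}$ and the penalty is $2R^s$, so the linearized value is $2G(c_{\pi_t},\cdot)$. Since $\mu'-\mu_t=(1-t)(\mu'-\mu)$, Lemma 3 gives the hypothesis of Lemma 2 in both cases. Exchanging $\mu$ and $\mu'$ gives the other direction. ∎

**Lemma 4 (Symmetrization).** *If $\mu_n$ is the empirical measure of $n$ draws from $\mu$, then*
$$\mathbb E|V(\mu_n)-V(\mu)|\le8\kappa\sup_\alpha\mathrm{Rad}_n(\mathcal F_{3\alpha}),$$
*where $\alpha$ ranges over probability measures on $\mathcal X_1^f$.*

*Proof.* Consider the tied case. Let $\widetilde\mu_n$ come from an independent copy $(\widetilde x_i)$ of the sample $(x_i)$, and put $3\alpha=\mu+\mu_n+\widetilde\mu_n$. Jensen's inequality and the inclusion $\mathcal F_{\mu+\mu_n}\subset\mathcal F_{3\alpha}$ give
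$$\mathbb E\sup_{f\in\mathcal F_{\mu+\mu_n}}|(\mu_n-\mu)(\psi\circ f)|\le\mathbb E\sup_{f\in\mathcal F_{3\alpha}}\Big|\frac1n\sum_i\big[\psi(f(x_i))-\psi(f(\widetilde x_i))\big]\Big|.$$
Swapping $x_i$ with $\widetilde x_i$ changes neither the joint law nor $\alpha$. We may therefore insert independent signs in the sum. Conditioning on both samples and using (F1) bounds the right side by $4\sup_\alpha\mathrm{Rad}_n(\mathcal F_{3\alpha})$. The untied case is the same, with the fixed measure $\alpha=\mu_1^f$. Conclude by Proposition 4. ∎

### Complexity of the linearized costs

Fix $\alpha$ and write $\mathcal F=\mathcal F_{3\alpha}$. Equip $X$ with the row distance $d_X$ of Definition 4 for $(\xi_1,\alpha)$, and $Y$ with the row distance $d_Y$ for $(\xi_2,\mu_2^f)$. Every $\pi\in\Pi_{3\alpha}$ satisfies
$$|c_\pi(x,y)-c_\pi(x',y')|\le3p\kappa\,d_X(x,x')+p\kappa\,d_Y(y,y').\tag{2}$$
With $\pi$ ranging over $\Pi_{3\alpha}$, define
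$$\mathcal B=\{c_\pi(\cdot,y):y\in Y\},\qquad\mathcal H_\gamma=\{c_\pi(\cdot,y)-c_\pi(\cdot,y'):d_Y(y,y')\le\gamma\}.$$

**Lemma 5.** *For all $m\ge1$ and $\gamma\in(0,1]$,*
$$\mathrm{Rad}_m(\mathcal B)\le\frac{3\kappa(1+p)}{\sqrt m},\qquad\mathrm{Rad}_m(\mathcal H_\gamma)\le C\gamma\sqrt{\frac{\log(e/\gamma)}m}.$$

*Proof.* For $a,b\in[0,1]$, write $|a-b|^p=a^p+\int_0^b\ell(a,t)\,dt$, where $\ell(a,t)=p|t-a|^{p-1}\mathrm{sign}(t-a)$. Set
$$Z_0(u)=\frac1m\sum_i\sigma_i\xi_1(x_i,u)^p,\qquad Z(u,t)=\frac1m\sum_i\sigma_i\ell(\xi_1(x_i,u),t).$$
Simultaneously for all $\pi$ and $y$,
$$\Big|\frac1m\sum_i\sigma_ic_\pi(x_i,y)\Big|\le3\kappa\int\Big(|Z_0(u)|+\int_0^1|Z(u,t)|\,dt\Big)d\alpha(u).$$
The first bound follows from $\mathbb E|Z_0|\le m^{-1/2}$ and $\mathbb E|Z|\le pm^{-1/2}$.

For an element of $\mathcal H_\gamma$, the variable $t$ only runs between $\xi_2(y,v)$ and $\xi_2(y',v)$. The $\pi$-average length of this interval is at most $\kappa\gamma$. For any $T\ge0$, the absolute value of the signed average is therefore at most
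$$\kappa\gamma T+3\kappa\iint(|Z(u,t)|-T)_+\,dt\,d\alpha(u).$$
Hoeffding's inequality gives $\mathbb E(|Z|-T)_+\le Cm^{-1/2}e^{-mT^2/(2p^2)}$. Take $T=p\sqrt{2\log(1/\gamma)/m}$. ∎

### Proof of Theorems 1 and 2

**Merging cells.** Suppose the interactions are constant on products of cells of finite partitions. Then $V$ equals the value between the quotient spaces. Pushing a plan to the quotient preserves its cost and cannot increase any divergence. Conversely, a quotient plan lifts with the same objective, by spreading its mass according to products of conditional measures. In particular, for finite spaces, $\widehat V$ is the value at the empirical measures.

We replace the four measures (two in the tied case) by their empirical versions one at a time, conditioning on earlier replacements. By symmetry, Lemma 4 applies to each step. It remains to bound $\mathrm{Rad}_n(\mathcal F)$.

**The parametric bound.** Lemmas 1(a) and 5 give
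$$\mathrm{Rad}_n(\mathcal F)\le12(1+p)\kappa\,e^{1/\varepsilon}n^{-1/2}.$$
With Lemma 4, this proves Theorem 1 for finite spaces.

For Theorem 2, the function $N$ controls either $(X,d_X)$ or $(Y,d_Y)$, and we treat both possibilities. Since $N(1)=1$, both entries of the minimum defining $\rho_n$ are at least $n^{-1/2}$. The parametric bound thus covers $\varepsilon>1$, and we assume $\varepsilon\le1$.

**The bound by $\delta_n(N)$.** Let $\delta$ be admissible in Definition 4. Then $\delta\ge n^{-1/2}$, and
$$N(\gamma_j)\le n\delta^2/\gamma_j^2\le n\qquad\text{whenever }\gamma_j\ge\delta.$$
For each such $j$, we construct a $C\gamma_j$-net of $\mathcal F$.

Suppose $N$ controls $X$. By (2), every $f\in\mathcal F$ is $C$-Lipschitz. Recording one rounded value per cell gives a net of log-size at most $CN(\gamma_j)L$.

Suppose $N$ controls $Y$. For $i\le j$, let $Y_i$ contain one point from each cell at scale $\gamma_i$. Give each point of $Y_i$, for $i\ge1$, a parent in $Y_{i-1}$ at distance at most $\gamma_{i-1}$. By (2), each $f\in\mathcal F$ is within $C\gamma_j$ of a soft minimum of the functions $c_\pi(\cdot,y)$, $y\in Y_j$. Lemma 1(b) discretizes its weights at log-cost $CN(\gamma_j)L$.

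Following the parents, each of these functions is the sum of one element of $\mathcal B$ and $j$ increments. Level $i$ contributes at most $N(\gamma_i)$ distinct increments, all in $\mathcal H_{\gamma_{i-1}}$. Approximate the root function and every increment to within $\gamma_j/(j+1)$. By Lemma 5 and (F3), the total log-cost is at most
$$C\sum_{i=0}^jN(\gamma_i)\,\frac{\gamma_i^2L\,(j+1)^2}{\gamma_j^2}\,L^2\le CL^6\,\frac{n\delta^2}{\gamma_j^2}.$$

In both cases, (F2) applies with $\theta=CL^3\delta$ and gives $\mathrm{Rad}_n(\mathcal F)\le CL^4\delta$.

**The bound by $\sqrt{N(\varepsilon)/n}$.** Let $\varepsilon>0$ and $K=N(\varepsilon)$. We may assume $K\le n$.

Suppose $N$ controls $X$. Take a cell of diameter at most $\varepsilon$ and a point $x_0$ in it. On this cell, $f-f(x_0)$ is a normalized soft minimum of the functions $c_\pi(\cdot,y)-c_\pi(x_0,y)$. These are bounded by $C\varepsilon$, by (2), and their class has $\mathrm{Rad}_m\le C/\sqrt m$, by Lemma 5. Lemma 1(a) then gives $\mathrm{Rad}_m\le C/\sqrt m$ for the restriction of $\mathcal F$ to the cell. If the cells contain $m_1,\dots,m_K$ of the $n$ points, their total contribution is at most
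$$\frac Cn\sum_i\sqrt{m_i}\le C\sqrt{K/n}.$$

Suppose $N$ controls $Y$. Write $f$ as a soft minimum of $K$ inner soft minima, one per cell. For a cell containing $y_0$, the inner function is $c_\pi(\cdot,y_0)$ plus a soft minimum of elements of $\mathcal H_\varepsilon$. These elements are bounded by $C\varepsilon$. By Lemmas 1(a) and 5, the inner functions lie in a class with $\mathrm{Rad}_m\le C/\sqrt m$ for all $m$. For $\gamma_j\ge n^{-1/2}$, (F3) and Lemma 1(b) give a $C\gamma_j$-net of $\mathcal F$ of log-size at most $CKL^2/\gamma_j^2$. Then (F2) gives $\mathrm{Rad}_n(\mathcal F)\le CL^2\sqrt{K/n}$.

This proves Theorem 2 for finite spaces.

**From finite to general spaces.** We first show that $V$ is uniformly continuous in the interactions for the $L^1$ norm. Since $V\le1$, only plans with total penalty at most $1$ matter. For these plans, $\omega=\pi^s_{\#k}\otimes\pi^f_{\#k}$ satisfies $\mathrm{KL}(\omega|\mu_k^s\otimes\mu_k^f)\le1/\lambda$. If $\|\xi_k-\xi_k'\|_1\le\eta$, the variational formula for KL, applied to $\log(1+1/\eta)\,|\xi_k-\xi_k'|$, gives
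$$\int|\xi_k-\xi_k'|\,d\omega\le\frac{1/\lambda+\log2}{\log(1+1/\eta)}.\tag{3}$$
The value changes by at most $p$ times this quantity.

Let $V_T$ be the plug-in value with $T$ draws from every index set. Approximate each $\xi_k$ within $\eta$ in $L^1$ by a step function on products of cells. In the tied case, choose it symmetric, and also within $\eta$ in $L^1$ of the law of $(x,x)$. The sampled tables are then within $\eta$ in expected $L^1$ norm.

For step functions, the plug-in value converges, by merging cells, the law of large numbers and Proposition 4. Using (3) and letting $\eta\to0$, we obtain $\mathbb E|V_T-V|\to0$.

Finally, regard the $T\times T$ tables as finite populations. Their row and column complexities are no larger than the original ones, so the finite results apply to subsamples of sizes $n_k,d_k$. With probability tending to one as $T\to\infty$, no index is drawn twice. On that event, the subsampled tables have the law of Definition 3. Letting $T\to\infty$ proves both theorems. ∎

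### Proof of Corollary 1

Add $t\cdot\mathrm{acc}(\pi^s)$ to the objective, and call the resulting values $V^t$ and $\widehat V^t$. The proof of Theorem 1 applies with three changes. Linearized costs lie in $[0,2]$. Each element of $\mathcal B$ is shifted by one of finitely many bounded functions, one per label. The partitions in the last step are chosen to refine the labels. Thus $\widehat V^t$ has the same parametric rate, uniformly in $t\le1$.

By the definition of $I_t$, we have $V^t\ge V+t\min I_t$. Also $\widehat V^t\le\widehat V+t\,\mathrm{acc}(\widehat\pi^s)$. Hence
$$t\big(\min I_t-\mathrm{acc}(\widehat\pi^s)\big)\le|\widehat V^t-V^t|+|\widehat V-V|.$$
Using $1-\mathrm{acc}$ instead bounds the excess over $\max I_t$. ∎

### Proof of Theorem 3

Symmetrizing $\Psi$ in its $r$ arguments changes no value. Define
$$U(\mu)=\max_{\pi_{\#1}=\mu}\int\Psi\,d\pi^{\otimes r},$$
where $\pi$ is a probability measure on $X\times[q]$. For a list of length $m$ with empirical measure $\mu$, every assignment gives such a plan. Conversely, rounding a plan independently at each position preserves the expected payoff of all tuples of distinct positions. Thus $0\le U(\mu)-\mathrm{opt}\le r^2/m$. It suffices to bound $\mathbb E|U(\mu_n)-U(\mu)|$ for $\mu$ uniform on $X$.

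Let $h_\pi(x,a)=\int\Psi((x,a),\cdot)\,d\pi^{\otimes(r-1)}$. Apply Lemma 2 in both directions between $\mu$ and $\mu_n$, with $\Phi=-\int\Psi\,d\pi^{\otimes r}$ and $R$ the marginal constraint. The linearized value at a marginal $\mu'$ is $-r\,\mu'(\max_ah_\pi(\cdot,a))$. Therefore
$$|U(\mu_n)-U(\mu)|\le r\sup_{\pi_{\#1}\le\mu+\mu_n}\big|(\mu_n-\mu)\big(\max_ah_\pi(\cdot,a)\big)\big|.$$

The symmetrization in Lemma 4 reduces this to a Rademacher bound over plans with $\pi_{\#1}\le3\alpha$, for a fixed probability measure $\alpha$. All such plans are dominated by the product of $3\alpha$ and the counting measure on $[q]$. Moving the absolute value inside the integral, as in Lemma 5, gives for each $a$
$$\mathrm{Rad}_n\big(\{h_\pi(\cdot,a)\}_\pi\big)\le(3q)^{r-1}n^{-1/2}.$$
Since $\max(g,g')=(g+g'+|g-g'|)/2$, (F1) shows that the maximum over $a$ costs a factor depending only on $q$. ∎

## Proofs of the lower bounds

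### Proof of Proposition 2

Let $\Xi,\Xi'$ be independent $J\times J$ tables of fair bits, with uniform weights. Take $J=\max(J_0,16n_1n_2)$, where $J_0$ is a large constant depending on $\lambda$. The hypotheses ensure $2\varepsilon\log J\le1/4$. Diagonal plans then give $V(\Xi,\Xi)\le1/4$.

For the pair $(\Xi,\Xi')$, the cost is $(1-ss')/2$, where $s,s'$ are the corresponding signs. By Lemma 3, each optimal plan multiplied by $J/\kappa$ is doubly substochastic, and hence a mixture of partial permutation matrices.

For a fixed pair of partial permutations, the sum of $ss'$ has at most $J^2$ independent terms. It exceeds $J^2/(4\kappa^2)$ with probability at most $e^{-J^2/(32\kappa^4)}$. There are at most $(J+1)^{2J}$ such pairs. So $V(\Xi,\Xi')\ge3/8$ with probability at least $0.99$.

With probability at least $15/16$, the row indices drawn for the two tables are disjoint. On this event, the observations have the same law under $(\Xi,\Xi)$ and $(\Xi,\Xi')$. The two laws are therefore within total variation $1/16$, while the values are separated by $1/8$ with probability at least $0.99$. Le Cam's argument concludes the proof. ∎

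### Proof of Proposition 3

Write $n=n_1$. The statements for $d_1$ follow by transposition.

**The parametric bound.** Take $\mu_1^s=\mathrm{Bernoulli}(b)$, $\xi_1(x,u)=x$ and $\xi_2=0$, and let the other three index sets be single points. Then $V=M_\tau(x\mapsto x;\mu_1^s)$, whose derivative in $b$ is at least $c$. Apply Le Cam's argument to $b=1/2$ and $b=1/2+1/(10\sqrt n)$.

**The dimension-dependent bound.** We use a testing bound of Niles-Weed and Rigollet (2022), which builds on Valiant and Valiant (2011). There is an absolute constant $C_0$ such that the following holds for large $n$ and $K=\lceil C_0n\log n\rceil$. Let $T(\mu)$ be the total variation distance from $\mu$ to the uniform law on $[K]$. Every test of $T(\mu)\le1/32$ against $T(\mu)\ge1/4$ from $n$ draws has worst-case errors whose sum is at least a positive constant.

Let $H$ consist of $K$ rows of a Hadamard matrix of order at most $2K$, and put $\delta=(2K)^{-1/D}$. Define
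$$\xi_1=(1+H)/2,\qquad\xi_2=(1+\delta H)/2.$$
Take $\mu_1^s=\mu$ and all other measures uniform. The rows and the columns of $\xi_2$ each form a set of at most $2K$ points with diameter at most $\delta$. The complexity assumptions therefore hold. The cost has the form $A-B\,H_{xu}H_{yv}$, with $c\delta\le B\le C\delta$.

In the balanced case, $V=A-B\Gamma$, where $\Gamma$ is the largest value of $\iint H_{xu}H_{yv}\,d\pi^s\,d\pi^f$. We claim that
$$1-T(\mu)\le\Gamma\le1-T(\mu)/4.$$
The lower bound uses the diagonal feature plan and a maximal coupling of the samples.

For the upper bound, fix a feature coupling. By Bessel's inequality, the matrix $\big(\int H_{xu}H_{yv}\,d\pi^f\big)_{x,y}$ has rows and columns of Euclidean norm at most $1$. Its entries above $3/4$ thus form a partial matching. A sample coupling puts mass at most $\sum_x\min(\mu(x),1/K)=1-T(\mu)$ on that matching, which proves the claim.

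The balanced values under the two hypotheses therefore differ by at least $B/32$. For finite penalties, a marginal error of total variation $t$ can be corrected at transport cost at most $2Bt$. By Pinsker's inequality, that error incurs a penalty of at least $2\lambda t^2$. Summing over the four marginals, the relaxation lowers the value by at most $2B^2/\lambda=o(B)$. The gap remains at least $c\delta$, and the testing bound gives the result. ∎
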